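# Balanced Orthogonal Layers: Optimal Rotation Counts Based on Group Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal layers of neural networks are often parameterized by products of plane rotations. However, the number of rotations needed for a general layer has been known only up to a logarithmic factor, both for approximation with freely chosen planes and for exact representation with a fixed butterfly wiring. In this paper, we close both gaps by letting a mean stand in for many channels, in one case through a layer that resembles balanced group convolution. We prove that $\Theta(n^2\min\{1,\log(1/\varepsilon)/\log n\})$ rotations are necessary and sufficient to approximate every matrix in $SO(n)$ within $\varepsilon$ in operator norm. This answers a question of Frerix and Bruna and shows that their lower bound is tight. We also prove that every orthogonal matrix is exactly a product of $(1+o(1))n/\log_2 n$ orthogonal butterflies, with optimal leading constant.

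*Keywords:* Orthogonal layer, Givens rotation, Orthogonal finetuning, Approximability estimate

## 1. Introduction

Orthogonal matrices are used to stabilize recurrent networks (Jing et al., 2017), to approximate Hessians (Mathieu and LeCun, 2014), and to finetune pretrained models (Qiu et al., 2023; Liu et al., 2024). Since a dense orthogonal matrix is costly to store and to constrain, it is often replaced by a product of plane rotations, also called Givens rotations. The number of rotations then determines the cost of the layer.

Elimination factors any matrix in $SO(n)$ into $n(n-1)/2$ rotations, which is the dimension of the group. Frerix and Bruna (2019, Section 4) asked whether $o(n^2)$ rotations suffice when a small error is tolerated. They proved that $\Omega(n^2/\log n)$ are necessary for a fixed error in operator norm. We know of no upper bound of order below $n^2$.

In training, the planes are usually fixed in advance, and the butterfly is a standard choice. Liu et al. (2024) based orthogonal butterfly finetuning (BOFT) on it. They noted that its ability to approximate general orthogonal matrices was unknown, and showed that $2(n-1)$ butterflies and transposed butterflies cover the orthogonal group. This uses about $2\log_2 n$ times as many angles as the group has dimensions.

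A related construction is the balanced group convolution (BGC) of Lee, Park, and Lee (2023). BGC compensates for the missing entries of a block-diagonal layer with a small convolution applied to the mean of the groups. We use means in two ways. For approximation, we group nearly parallel rows and perform dense elimination only on their means. For butterflies, we eliminate inside separate groups and repair the remaining rows with an orthogonal layer that resembles BGC.

The questions we settle are the following:

> *Can every orthogonal layer be approximated with $o(n^2)$ rotations, and what is the optimal number? When the planes are fixed to the butterfly pattern, how many rotations does exact representation require?*

Our contributions are:

- We determine the optimal order of the number of rotations at every sufficiently small accuracy (Theorem 3.5).
- We determine the number of orthogonal butterflies needed for universality, including the leading constant, uniformly in the block size (Theorem 3.9).
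- We deduce replacements for dense network layers that preserve their singular values (Corollary 5.1).

Section 2 fixes notation, and Section 3 contains the constructions and proofs. Section 4 relates them to earlier work. Section 5 treats neural networks, and Section 6 states what remains open.

## 2. Orthogonal group convolution

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Logarithms are natural unless a base is shown, and all implied constants are absolute. Coordinates are called *channels*. A *frame* is a matrix with orthonormal columns. A frame is *supported* on a set of channels if its other rows vanish, while an orthogonal transformation is supported there if it fixes all other coordinate vectors.

Let $\mathcal G_M$ be the set of products of at most $M$ rotations and a diagonal sign matrix. Signs can be moved through rotations by changing angles. Hence $\mathcal G_M^T=\mathcal G_M$ and $\mathcal G_M\mathcal G_{M'}\subset\mathcal G_{M+M'}$. For a fixed $U\in O(n)$ and a random $\hat U\in O(n)$, we have

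$$
\mathbb E\|\hat U-U\|_F^2=2\operatorname{tr}\big(U^T(U-\mathbb E\hat U)\big)\le 2\|\mathbb E\hat U-U\|_*. \tag{2.1}
$$

We use three standard factorizations (Golub and Van Loan, 2013).

- *Elimination.* Every $q\times r$ frame consists of the first $r$ columns of a $q\times q$ matrix in $\mathcal G_{qr}$.
- *Real normal form.* In a suitable orthonormal basis, an orthogonal matrix is a direct sum of plane rotations and entries $\pm1$.
- *Cosine–sine decomposition.* For even $n$, every $Q\in O(n)$ equals $\operatorname{diag}(U_1,U_2)\,\Theta\operatorname{diag}(V_1,V_2)$. Here $U_i,V_i\in O(n/2)$, and $\Theta$ is a product of rotations in the planes $(j,j+n/2)$.

To define butterflies, let $n=cm$ with $m=2^k$. Divide the channels into $m$ consecutive *wires* of $c$ channels each. The wires are numbered $0,\dots,m-1$, with binary digits $a_1,\dots,a_k$ starting from the least significant. A *stage in direction $i$* applies a separate matrix from $O(2c)$ to each pair of wires that differ only in digit $i$. Thus a stage is an orthogonal pointwise group convolution with $m/2$ groups.

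An *orthogonal butterfly*, or simply a butterfly, is a product $S_k\cdots S_1$, where $S_i$ is a stage in direction $i$. This is the BOFT pattern with block size $2c$. Let $\ell(Q)$ be the least number of butterflies whose product is $Q$.

**Lemma 2.1.** *The following hold.*

1. *$\ell(Q^T)\le\ell(Q)+4$.*
2. *A permutation of wires has $\ell\le6$. An orthogonal matrix acting separately on disjoint pairs of wires has $\ell\le13$.*
3. *Group the wires by the values of a fixed set of digits. Given a $c$-column frame in each group, one butterfly maps each frame to the coordinate frame of the first wire of its group.*
4. *For such groups, a block-diagonal matrix with blocks $I-2P_j$, where each $P_j$ is an orthogonal projector of rank at most $c$, has $\ell\le7$.*

*Proof.* Let $\rho$ reverse the digits. It is obtained by performing $a_i\leftarrow a_i\oplus a_{k+1-i}$ for $i\le k/2$, then for $i>(k+1)/2$, and again for $i\le k/2$. Hence $\ell(\rho)\le2$. Since $\rho B^T\rho$ is a butterfly whenever $B$ is, part 1 follows.

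By the theorem of Beneš (1965), every permutation of wires is realized by stages in directions $1,\dots,k,\dots,1$ that exchange or keep each pair. It therefore equals $B_2^TB_1$ for two butterflies, which gives the bound 6. Conjugating one stage by a permutation gives the bound 13.

For part 3, visit the free digits in increasing order. In each pair, use a QR factorization to annihilate the block row whose current digit is 1. Block rows annihilated earlier are paired with each other and stay zero. Only the first wire survives, and its orthogonal $c\times c$ block can be absorbed into the last stage.

For part 4, apply part 3 to frames whose leading columns span the ranges of the $P_j$. The matrix then equals $B^T\Sigma B$ for a diagonal sign matrix $\Sigma$. ∎

## 3. Main results

We first describe two orthogonal operations based on the mean. We then use them to prove the approximation and representation theorems.

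### 3.1. Balanced orthogonal layers

Let $x=(x^0,\dots,x^{N-1})$ have $N$ parts of equal size. For a unit vector $w\in\mathbb R^N$, define the normalized weighted mean

$$
\bar x=\sum_j w_jx^j .
$$

If each part is one channel, then $N-1$ rotations map $w$ to a coordinate vector and thereby place $\bar x$ in one channel. Applied to a rank-one matrix $wz^T$, they leave a single nonzero row, regardless of the number of columns. We call this operation *mean extraction*.

For orthogonal projectors $P_j$, define the *balanced orthogonal layer* $y=\Gamma x$ by

$$
y^j=-(I-2P_j)x^j+2w_j(I-2P_j)\bar x. \tag{3.1}
$$

As in BGC, this is a block-diagonal term plus a term in the mean. Put $\iota v=(w_jv)_j$, $J=\iota\iota^T$, and $P=\operatorname{diag}(P_j)$. Then $\Gamma=(I-2P)(2J-I)$ is orthogonal. The next lemma is an instance of exact amplitude amplification (Grover, 1996; Brassard et al., 2002).

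**Lemma 3.1.** *Let $U=[U_1,\dots,U_r]$ be a frame divided into $r<N$ blocks of columns. Set $t=\lceil\pi\sqrt r/2\rceil$ and $\theta=\pi/(2t)$. Take $P_j=U_jU_j^T$ and $w_j=\sin\theta$ for $1\le j\le r$, take $w_0=(1-r\sin^2\theta)^{1/2}$, and let all remaining $P_j$ and $w_j$ vanish. Then*

$$
\Gamma^t\iota=\iota(I-2UU^T).
$$

*Proof.* The weights are well defined because $r\theta^2\le1$. If $U^Tv=0$, then $\Gamma\iota v=\iota v$.

Now let $v$ be a unit vector in the range of $U$, and put $a=\iota v$. Since $\iota^TP\iota=\sin^2\theta\,UU^T$, the vectors $p=Pa/\sin\theta$ and $p'=(I-P)a/\cos\theta$ are orthonormal. They satisfy $Jp=\sin\theta\,a$ and $Jp'=\cos\theta\,a$, so their span is invariant under $J$ and $P$. On this plane, $2J-I$ reflects across $a$ and $I-2P$ reflects across $p'$. These vectors form the angle $\theta$. Thus $\Gamma$ rotates the plane by $2\theta$, and $\Gamma^ta=-a$. ∎

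### 3.2. Approximability estimate

Let $M(n,\varepsilon)$ be the least $M$ such that every $U\in SO(n)$ is within operator norm distance $\varepsilon$ of a product of $M$ rotations.

We will round $r$ columns at a time so that their rows lie on few lines. Mean extraction then removes all $r$ columns for nearly the price of one. The difficulty is that there are about $n/r$ steps, so their errors cannot simply be added. The following lemma makes the *bias* of each step quadratic in the rounding precision, which is what (2.1) requires.

**Lemma 3.2.** *Let $U\in O(q)$, $1\le r\le q$, and $0<\delta\le1$. Put $R=(11/\delta)^r$. There is a random matrix $\hat U=G\operatorname{diag}(I_r,U')$, with $G\in\mathcal G_{q+r(R+r)}$ and $U'\in O(q-r)$, such that*

$$
\|\mathbb E\hat U-U\|_*\le24\delta^2r.
$$

*Proof.* Write $U=[X,X_\perp]$, where $X$ has $r$ columns. For each nonzero row $x_i$ of $X$, set $h_i=\delta\|x_i\|/\sqrt r$. Round each entry without bias to one of the two neighboring multiples of $h_i$. The result $\hat X=X+\Delta$ satisfies

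$$
\mathbb E\Delta=0,\qquad \|\Delta\|_F^2\le\delta^2r.
$$

Each rounded row equals $h_iz_i^T$, where $z_i\in\mathbb Z^r$ and $\|z_i\|\le2\sqrt r/\delta$. The unit cubes centered at such integer points lie in a ball of radius $2.5\sqrt r/\delta$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, so there are at most $R$ such points.

Group the nonzero rows by the value of $z_i$. Each group is a rank-one matrix. Mean extraction gives $G_0\in\mathcal G_q$ such that $G_0\hat X$ has at most $R$ nonzero rows. Take a polar decomposition $G_0\hat X=Y_0(I+F)$, where $I+F$ is positive semidefinite and the frame $Y_0$ is supported on these rows and the first $r$ rows. By elimination on those rows, $Y=G_0^TY_0$ consists of the first $r$ columns of some $G\in\mathcal G_{q+r(R+r)}$.

We next estimate $Y$. The singular values of $X$ equal one, and the vector of singular values is 1-Lipschitz in the Frobenius norm (Mirsky's inequality). Hence $\|F\|_F\le\|\Delta\|_F$. Taking expectations in $(I+F)^2=\hat X^T\hat X$ gives $2\mathbb EF=\mathbb E(\Delta^T\Delta-F^2)$, so $\|\mathbb EF\|_*\le\delta^2r$. Moreover,

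$$
Y-X=\Delta-YF=\Delta-XF-(Y-X)F.
$$

Using $\|AB\|_*\le\|A\|_F\|B\|_F$, we obtain

$$
\|Y-X\|_F\le2\delta\sqrt r,\qquad \|\mathbb EY-X\|_*\le3\delta^2r. \tag{3.2}
$$

Complete $Y$ to an orthogonal matrix $\hat U=[Y,Y_\perp]$. By polar decomposition, $Y_\perp$ can be chosen so that $K=X_\perp^TY_\perp$ is symmetric positive semidefinite. The matrices $\hat U$ and $G$ have the same first $r$ columns, so $\hat U$ has the required form. The eigenvalues of $K$ lie in $[0,1]$, and therefore

$$
\|Y_\perp-X_\perp\|_F^2=2\operatorname{tr}(I-K)\le2\operatorname{tr}(I-K^2)=2\|X_\perp^TY\|_F^2\le2\|Y-X\|_F^2 .
$$

Thus $D=U^T\hat U-I$ satisfies $\|D\|_F^2\le12\delta^2r$.

Split $D=S+A$ into symmetric and skew-symmetric parts. Orthogonality gives $S=-D^TD/2$, so $\|S\|_*\le6\delta^2r$. By (3.2), the first $r$ columns of $\mathbb EA=\mathbb ED-\mathbb ES$ have nuclear norm at most $9\delta^2r$. The lower right block of $A$ vanishes because $K$ is symmetric. Skew-symmetry then yields $\|\mathbb EA\|_*\le18\delta^2r$. Adding the bound on $S$ proves the lemma. ∎

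We now iterate this step. For large $n$, set

$$
\lambda=\log\frac{n}{\log^2n},\qquad r(\delta)=\max\left\{1,\left\lfloor\frac{\lambda}{\log(11/\delta)}\right\rfloor\right\}.
$$

Note that $r(\delta)\le\log n$ and $1/r(\delta)\le2\log(11/\delta)/\lambda$.

**Lemma 3.3.** *Let $n$ be sufficiently large, $U\in O(n)$, $0<\delta\le1$, and $r=r(\delta)$.*

1. *$U$ is within Frobenius distance $7\delta\sqrt n$ of $\mathcal G_M$, where $M\le(1+o(1))n^2/(2r)$ uniformly in $\delta$.*
2. *If $\operatorname{rank}(U-I)\le s\le n$, then $U$ is within Frobenius distance $28\delta\sqrt s$ of $\mathcal G_M$, where $M\le4ns/r+5n$.*

*Proof.* Take any orthogonal matrix $V$ and process its first $s$ columns in blocks of at most $r$. At each step, apply Lemma 3.2 to the remaining orthogonal block. If $r=1$, use exact elimination instead. By the choice of $r$, a step on a block of order $q$ uses at most $q+n/\log n+\log^2n$ rotations.

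The outcome is $\hat V=G\operatorname{diag}(I_s,V')$, where $G$ is the product of the factors found. Conditional on the past, a step with $r'$ columns changes the full matrix by an increment whose expectation has nuclear norm at most $24\delta^2r'$. Hence $\|\mathbb E\hat V-V\|_*\le24\delta^2s$. By (2.1), some outcome satisfies $\|\hat V-V\|_F\le7\delta\sqrt s$.

For part 1, take $V=U$ and $s=n$. The orders $q=n,n-r,\dots$ sum to at most $n^2/(2r)+n$, and the remaining cost is $o(n^2/r)$.

For part 2, write $U=V\operatorname{diag}(Z,I)V^T$ with $Z\in O(s)$ in real normal form. The matrix $G$ obtained from $V$ uses at most $2n\lceil s/r\rceil$ rotations. Let $X$ and $X'$ be the first $s$ columns of $V$ and $G$. Then

$$
\|U-G\operatorname{diag}(Z,I)G^T\|_F=\|X(Z-I)X^T-X'(Z-I)X'^T\|_F\le4\|X-X'\|_F\le28\delta\sqrt s.
$$

Since $Z$ needs at most $s/2$ rotations, the count follows. ∎

For the lower bound, we sharpen the covering argument of Frerix and Bruna (2019) by accounting for commuting rotations.

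**Lemma 3.4.** *At most $3^{2M+n}(ng)^M$ matrices are products of $M$ rotations in planes $(i,j)$, $i<j$, with angles from a given set of size $g$.*

*Proof.* We reorder the rotations using a stack of channels. Each channel in turn serves as the bottom of the stack until it has no unexecuted rotation. At each step, consider the earliest unexecuted rotation involving the top channel. If it joins the top two channels, execute it and pop the top. Otherwise, push its other channel.

The rotations responsible for the current pushes occur strictly earlier as one moves up the stack. Hence no channel occurs twice on the stack, and each executed rotation is the earliest remaining one on both of its channels. The new order therefore has the same product. Its sequence of planes is determined by $2M+n$ instructions (push, pop, or next bottom channel) and the names of the $M$ pushed channels. There are $g^M$ choices of angles. ∎

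**Theorem 3.5.** *There are absolute constants $n_0$ and $\varepsilon_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$
M(n,\varepsilon)=\Theta\left(n^2\min\left\{1,\frac{\log(1/\varepsilon)}{\log n}\right\}\right).
$$

*In addition, if $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log n)$, then*

$$
\left(\frac13-o(1)\right)\frac{n^2\log(1/\varepsilon)}{\log n}\le M(n,\varepsilon)\le\left(\frac12+o(1)\right)\frac{n^2\log(1/\varepsilon)}{\log n}.
$$

*Proof.* We begin with the upper bounds. Fix $0<\kappa\le1/2$, and put $\varepsilon_j=2^{-j}\varepsilon$ and $\delta_j=\kappa\varepsilon_j/28$. Start from $T_0=U$ and $s_0=n$.

Suppose that $T_{j-1}$ is orthogonal and $\operatorname{rank}(T_{j-1}-I)\le s_{j-1}$. Apply Lemma 3.3 with $\delta_j$, using part 1 for $j=1$ and part 2 afterwards. We obtain $G_j$ with

$$
\|G_j^TT_{j-1}-I\|_F\le\kappa\varepsilon_j\sqrt{s_{j-1}}.
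$$

At most $s_j=\lfloor\kappa^2s_{j-1}\rfloor$ eigenvalues of $G_j^TT_{j-1}$ are farther than $\varepsilon_j$ from 1. Separating them in the real normal form gives orthogonal matrices $T_j$ and $F_j$ such that

$$
G_j^TT_{j-1}=T_jF_j,\qquad\operatorname{rank}(T_j-I)\le s_j,\qquad\|F_j-I\|\le\varepsilon_j.
$$

After $p=O(\log n)$ steps we have $s_p=0$. Then $U=G_1\cdots G_pF_p\cdots F_1$, so $\|U-G_1\cdots G_p\|\le\varepsilon$. Since $\varepsilon<2$, the approximant has determinant one. Its sign matrix therefore costs at most $n/2$ more rotations.

Summing the counts with $s_j\le\kappa^{2j}n$ yields

$$
M(n,\varepsilon)\le(1+o(1))\frac{n^2}{2r(\delta_1)}+O\left(\frac{\kappa^2n^2\log(1/(\kappa\varepsilon))}{\log n}+n\log n\right).
$$

Taking $\kappa=1/2$ and comparing with exact elimination proves the first upper bound. For the second, take $\kappa=1/\log(1/\varepsilon)$, so that $r(\delta_1)=(1+o(1))\log n/\log(1/\varepsilon)$.

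For the lower bounds, put $d=n(n-1)/2$ and $M=M(n,\varepsilon)\le d$. Take a uniform grid of $g\le8\sqrt n/\varepsilon$ angles with spacing $\eta\le\varepsilon/\sqrt n$. Given a product $G$ of $M$ rotations, round its angles to this grid independently and without bias. By Taylor's theorem, each factor has bias at most $\eta^2$ in nuclear norm. Telescoping gives $\|\mathbb E\hat G-G\|_*\le M\eta^2$. By (2.1), some rounding satisfies $\|\hat G-G\|_F\le\varepsilon\sqrt n$. Thus the Frobenius balls of radius $2\varepsilon\sqrt n$ around the matrices in Lemma 3.4 cover $SO(n)$.

Every skew-symmetric $A$ with $\|A\|\le1$ is the skew-symmetric part of $A+(I+A^2)^{1/2}\in SO(n)$. The projections of these balls therefore cover all such $A$. Take $A=(W-W^T)/(6\sqrt{2n})$, where $W$ has independent standard Gaussian entries. The standard bound $\mathbb E\|W\|\le2\sqrt n$ and Markov's inequality give $\Pr(\|A\|\le1)\ge1/2$. The $d$ entries above the diagonal are independent with variance $1/(36n)$. Multiplying maximum density by volume, each projected ball has probability at most

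$$
\left(\frac{36n}{2\pi}\right)^{d/2}\left(\frac{2\pi e}{d}\right)^{d/2}(2\varepsilon^2n)^{d/2}\le(28\varepsilon)^d.
$$

Lemma 3.4 now gives

$$
M\log\frac{72n^{3/2}}{\varepsilon}\ge d\log\frac1{28\varepsilon}-n\log3-\log2,
$$

which implies both lower bounds. ∎

The lower bound used only $\|U-G\|_F\le\varepsilon\sqrt n$. Hence Theorem 3.5 also holds for the normalized Frobenius error. In particular, a fixed small operator or normalized Frobenius error needs $\Theta(n^2/\log n)$ rotations, whereas a fixed unnormalized Frobenius error needs $\Theta(n^2)$.

### 3.3. Exact representation by butterflies

We now fix the wiring and let $n=cm$ with $m=2^k$. We first show that the balanced layer applies a correction of rank $cr$ with only $O(\sqrt r)$ butterflies, provided that the correction has small support. All other channels are restored exactly.

**Lemma 3.6.** *Let $r\ge2$ be even, $s\ge r$, and $4rs\le m$. If $T\in O(n)$ is supported on $s$ wires and $\operatorname{rank}(T-I)\le cr$, then $\ell(T)=O(\sqrt r)$.*

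*Proof.* Let $N\le2r$ be the least power of two exceeding $r$. Divide the wires into $N$ consecutive groups of equal size, each with at least $2s\ge s+r$ wires. After conjugating by a permutation, we may assume that group 0 contains the support of $T$ and $r$ further wires. Let $E$ be the coordinate frame of these further wires.

Work first in group 0. By the real normal form, $T=I+V(Z_0-I)V^T$, where $V$ is a $cr$-column frame on the $s$ wires and $Z_0$ consists of $2\times2$ orthogonal blocks. The matrix $Z=I+E(Z_0-I)E^T$ acts on disjoint pairs of wires. Since $V^TE=0$, the matrix $U=(V-E)/\sqrt2$ is a frame. The reflection $H=I-2UU^T$ exchanges $V$ and $E$, so $T=HZH$.

Apply Lemma 3.1 to $U$, divided into blocks of $c$ columns. By Lemma 2.1(4), both $I-2P$ and $2J-I$ cost $O(1)$ butterflies. For the latter, we group together the wires that have the same position in the $N$ groups. With that grouping, Lemma 2.1(3) also gives a butterfly $B$ with $B\iota v=(v,0,\dots,0)$.

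Consequently, $Y=B\Gamma^tB^T$ satisfies $\ell(Y)=O(\sqrt r)$ and acts as $H$ on group 0. Being orthogonal, it has the form $\operatorname{diag}(H,Y')$. Finally,

$$
Y^T\operatorname{diag}(Z,I)Y=\operatorname{diag}(HZH,I),
$$

which is the required matrix. Lemma 2.1 bounds the cost of the left side by $O(\sqrt r)$. ∎

The next lemma eliminates many columns per butterfly at the price of leaving a few rows unfinished. All blocks have size $c\times c$.

**Lemma 3.7.** *Let $X$ have $2^b$ block rows and at most $r$ block columns. Let $h\ge1$ be an integer, put $\tau=\lceil r/h\rceil$, and let $\beta$ be the fraction of strings in $\{0,1\}^b$ with fewer than $h$ ones. There is a product $B$ of $\tau$ butterflies on $2^b$ wires such that $BX$ has at most $\tau\beta2^b$ nonzero block rows. The same holds with transposed butterflies.*

*Proof.* The *level* of a block row is its number of leading zero blocks, or $\infty$ for a zero row. Fix an integer $u\ge0$ and consider one butterfly. After $i$ stages, call wire $(a_1,\dots,a_b)$ *good* if its level is at least $u+a_1+\dots+a_i$.

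Just before stage $i$, the two wires of a pair have the same requirement $v$. If both are good, apply a QR factorization to block column $v+1$, when it exists, so that it vanishes on the wire with $a_i=1$. Both wires remain good. If only one is good, move its row to the wire with $a_i=0$, where it remains good. Thus the number of good wires never decreases.

It follows that the number of rows of level below $u+h$ after the butterfly exceeds the number of level below $u$ before it by at most $\beta2^b$. Applying this for $u=0,h,\dots,(\tau-1)h$ proves the claim. The argument works for either order of the digits. ∎

We combine this elimination inside groups with the balanced correction. For large $k$, set

$$
r=k^3,\quad b=k-\lceil4\log_2k\rceil,\quad h=\left\lfloor b/2-2\sqrt{k\log k}\right\rfloor,\quad\tau=\lceil r/h\rceil. \tag{3.3}
$$

Hoeffding's inequality gives $\beta\le\exp(-8k\log k/b)\le k^{-8}$.

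**Lemma 3.8.** *Let $k$ be sufficiently large, and let $I_j$ be at most four disjoint intervals of wires. For each $j$, let $E_j$ be the coordinate frame of at most $r$ wires in $I_j$, let $X_j$ be a frame of the same size supported on $I_j$, and let $\sigma_j\in\{1,-1\}$. There are orthogonal matrices $Q_j$ supported on $I_j$, each depending only on $(I_j,E_j,X_j,\sigma_j)$, such that*

$$
Q_jX_j=E_j,\qquad\ell\Big(\prod_jQ_j^{\sigma_j}\Big)\le\tau+O(k^{3/2}).
$$

*Proof.* Divide all wires into consecutive groups of size $2^b\le m/k^4$. In every group contained in $I_j$, apply Lemma 3.7 to the rows of $X_j$. Use butterflies if $\sigma_j=1$ and transposed butterflies otherwise. Call the resulting block-diagonal matrix $B_j$. All groups operate in parallel, so $\prod_jB_j^{\sigma_j}$ is a product of $\tau$ butterflies.

At most $2m/k^4$ wires of $I_j$ lie outside its complete groups. Hence $B_jX_j$ and $E_j$ are jointly supported on at most

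$$
\tau\beta m+2m/k^4+r\le s:=\lfloor4m/k^4\rfloor
$$

wires. Choose an orthogonal $T_j$ that maps $B_jX_j$ to $E_j$ and fixes the orthogonal complement of the sum of their ranges. Then $\operatorname{rank}(T_j-I)\le2cr$. For large $k$, we have $s\ge2r$ and $8rs\le m$, so Lemma 3.6 gives $\ell(T_j)=O(k^{3/2})$.

Set $Q_j=T_jB_j$. Matrices with different indices commute, and therefore

$$
\prod_jQ_j^{\sigma_j}=\Big(\prod_{\sigma_j=1}T_j\Big)\Big(\prod_jB_j^{\sigma_j}\Big)\Big(\prod_{\sigma_j=-1}T_j^T\Big).
$$

This gives the stated bound. ∎

Repeated use of Lemma 3.8 on a single interval would cost about $2m/k$ butterflies, because finished wires become idle. To reach the optimal constant, we overlap a shrinking elimination with a growing one.

**Theorem 3.9.** *There are absolute constants $C$ and $k_0$ such that, for $k\ge k_0$, $m=2^k$, and every $c\ge1$,*

$$
\frac{m-1}{k}\le\max_{Q\in O(cm)}\ell(Q)\le\left(1+C\sqrt{\frac{\log k}{k}}\right)\frac mk .
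$$

*Products of fewer than $(m-1)/k$ butterflies form a closed set of Haar measure zero.*

*Proof.* Take a cosine–sine decomposition $Q=\operatorname{diag}(U_1,U_2)\,\Theta\operatorname{diag}(V_1,V_2)$. Divide both halves in the same way into $p=\lceil m/(2r)\rceil$ consecutive *panels* of at most $r$ wires. Write $\Theta=\Theta_p\cdots\Theta_1$, where $\Theta_t$ is supported on the two panels numbered $t$. Each $\Theta_t$ costs at most 13 butterflies.

Consider one half, with factors $U$ and $V$, and let $E_t$ be the coordinate frame of panel $t$. Starting from $W=V^T$, proceed through $t=1,\dots,p$. At step $t$, the matrix $W$ is supported on panels $t,\dots,p$. Lemma 3.8 with $\sigma=1$ gives $A_t$ on that interval with $A_tWE_t=E_t$. Replace $W$ by $A_tW$, which is supported on the later panels. At the end $W=I$, so $V=A_p\cdots A_1$.

Treat $W=U$ in the opposite order $t=p,\dots,1$, using $\sigma=-1$ and the interval of panels $1,\dots,t$. Let $F_t$ be the inverse of the matrix supplied by the lemma. Then $U=F_p\cdots F_1$.

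Now let $A_t$ and $F_t$ denote the direct sums over both halves. For $t'<t$, disjointness of supports shows that $A_t$ commutes with $\Theta_{t'}$ and $F_{t'}$, and that $\Theta_t$ commutes with $F_{t'}$. Hence

$$
Q=F_p\,\Theta_p\,(A_pF_{p-1})\,\Theta_{p-1}\cdots(A_2F_1)\,\Theta_1\,A_1 .
$$

Each $A_{t+1}F_t$ involves four disjoint intervals, so Lemma 3.8 applies to it, as well as to $F_p$ and $A_1$. We obtain

$$
\ell(Q)\le(p+1)\big(\tau+O(k^{3/2})\big)+13p .
$$

By (3.3), $\tau=2k^2\big(1+O(\sqrt{\log k/k})\big)$ and $p=m/(2k^3)+O(1)$. This proves the upper bound.

For the lower bound, the stages in one direction form a group of dimension $mc(2c-1)/2$. Each such group contains $O(c)^m$, which has dimension $mc(c-1)/2$. An element of $O(c)^m$ can be transferred between consecutive stages without changing their product. For $L$ stages, these transfers define a free action of $L-1$ copies of a compact group. The product map therefore factors through a smooth manifold of dimension

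$$
\frac{Lmc^2}{2}+\frac{mc(c-1)}2 .
$$

If $L<m-1$, this is less than $\dim O(cm)$, so the compact image has measure zero. Each butterfly has $k$ stages, which completes the proof. ∎

**Remark 3.10.** For $Q\in SO(n)$, all blocks can be taken in $SO(2c)$ at the cost of one more butterfly. First move all sign changes to the output, where they form a diagonal matrix of determinant one. Then use diagonal blocks of determinant one to move its negative signs toward the first channel, as in Lemma 2.1(3), until they cancel.

### 3.4. Computational cost

One rotation takes six arithmetic operations. At fixed accuracy, the layer in Theorem 3.5 can thus be applied in $O(n^2/\log n)$ operations, in place and preserving the norm at every step. For $c=1$, the layer in Theorem 3.9 has $(1+o(1))n$ parallel stages and $(1+o(1))n^2/2$ angles. These gains are asymptotic. We have not optimized the constants, and the dimensions at which the bounds improve on earlier ones exceed current network widths.

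## 4. Comparison with existing works

Table 1 lists the rotation counts. For butterflies, we take $c=1$ and count every rotation in the architecture.

**Table 1.** Rotations needed for a general orthogonal layer.

| Wiring and goal | Source | Sufficient | Necessary |
|---|---|---|---|
| Free, fixed error | Elimination; Frerix and Bruna (2019) | $n(n-1)/2$ | $\Omega(n^2/\log n)$ |
| Free, fixed error | Theorem 3.5 | $O(n^2/\log n)$ | $\Omega(n^2/\log n)$ |
| Butterflies and transposes, exact | Liu et al. (2024) | $n(n-1)\log_2n$ | $n(n-1)/2$ |
| Butterflies, exact | Recursive cosine–sine decomposition | $\tfrac14n^2\log_2n$ | $n(n-1)/2$ |
| Butterflies, exact | Theorem 3.9 | $(1+o(1))n^2/2$ | $n(n-1)/2$ |

The work closest to Theorem 3.5 is that of Frerix and Bruna (2019). Rusu and Rosasco (2019) give algorithms and error bounds for short factorizations. Saving a logarithm by collecting equal patterns is classical for unconstrained circuits (Lupanov, 1956; Liberty and Zucker, 2009), and it underlies linear computation coding (Müller et al., 2021). Those methods copy and rescale intermediate values freely. Lemma 3.2 retains their saving when every operation must be a rotation.

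The work closest to Theorem 3.9 is that of Liu et al. (2024), which builds on Dao et al. (2020). Recursive cosine–sine decomposition (Shende et al., 2006; Chen and Yu, 2015) uses only $m-1$ stages. However, one direction occurs $m/2$ times, so it occupies $m/2$ butterflies. Clements et al. (2016) attain the dimension count with a nearest-neighbor mesh, and our overlap of two eliminations follows the spirit of their rectangular design. Both constructions return to the same pairs of channels after a bounded number of stages, which the butterfly does not allow. Stacks of butterflies were studied experimentally by Fang et al. (2019).

Lemma 3.7 adapts the greedy Givens ordering of Modi and Clarke (1984) to a fixed wiring. Amplification on an unknown input appears in Berry et al. (2014), and Rosenthal (2021) used Grover search to implement general unitaries in square-root depth with additional qubits. Restoring borrowed workspace by conjugation is also familiar from quantum circuits (Barenco et al., 1995). In our construction, these devices make the cost of the unfinished rows negligible without adding channels.

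## 5. Embedding in neural networks

We report no experiments, and instead record two consequences of the theorems.

Orthogonal finetuning replaces a weight matrix $W_0$ by $QW_0$. If $W_0$ is invertible, the matrices with the same Gram matrix correspond bijectively to $Q\in O(n)$. Theorem 3.9 therefore gives the asymptotically exact number of butterflies needed to reach all such weights.

The second consequence concerns general dense layers.

**Corollary 5.1.** *Let $f(x)=W_L\sigma(\cdots\sigma(W_1x))$, where $W_i\in\mathbb R^{n\times n}$, $\|W_i\|\le1$, and $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. For $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, each $W_i$ can be replaced by a product of one diagonal matrix and $O(n^2\log(2L/\varepsilon)/\log n)$ rotations, with the same singular values, so that the new network satisfies $\|\hat f(x)-f(x)\|\le\varepsilon\|x\|$ for every $x$.*

*Proof.* Write $W_i=U_i\Sigma_iV_i^T$ with $U_i,V_i\in SO(n)$, allowing signs in the diagonal matrix $\Sigma_i$. Apply Theorem 3.5 to $U_i$ and $V_i$ with accuracy $\varepsilon/(2L)$. Each layer changes by at most $\varepsilon/L$ in operator norm and remains a contraction. Replacing the layers one at a time proves the estimate. ∎

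## 6. Conclusion

We used means of groups of channels to determine the rotation count of orthogonal layers. With freely chosen planes, $\Theta(n^2/\log n)$ rotations are necessary and sufficient at any fixed small accuracy. With butterfly wiring, exact representation needs asymptotically no more angles than the orthogonal group has dimensions.

Two questions remain. The leading constant in Theorem 3.5 lies between $1/3$ and $1/2$, and we do not know its value. Also, our approximation chooses its groups from the target matrix. It is open whether a fixed orthogonal wiring, such as the butterfly, can save the same logarithmic factor.
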